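# Exact Complexity of Weakly Convex Optimization on the Stiefel Manifold Under Spectrally Heavy-Tailed Noises

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for heavy-tailed stochastic optimization on the Stiefel manifold $\mathrm{St}(n,r)$ show that the manifold is no worse than Euclidean space. We ask whether it can be better, and show that it can, by a power of $r$. Suppose the noise has a bounded $p$-th moment in the normalized Schatten-$s$ norm, where $1<p\le s\le2$, and let $q=p/(p-1)$. When the noise dominates and $n$ is at least of order $\varepsilon^{-2}$, up to a logarithm, the minimax complexity of reaching per-column stationarity $\varepsilon$ for weakly convex objectives is proportional to
$$\varepsilon^{-2-q}\min\{r,\varepsilon^{-2}\}^{q(1/s-1/2)}.$$
The corresponding Euclidean lower bound has $r$ in place of the minimum. For $s=p$ and $r\ge\varepsilon^{-2}$ the complexity is $\varepsilon^{-2p/(p-1)}$. It is then attained without clipping by Riemannian stochastic subgradient descent (SsGD) with the polar, Cayley or exponential retraction. The QR retraction attains it up to a power of $\log(1/\varepsilon)$.

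## 1 Introduction

We study the problem
$$\min_x\ f(x)=\mathbb E_{\zeta}[f(x,\zeta)]\quad\text{subject to } x\in\mathrm{St}(n,r)=\{x\in\mathbb R^{n\times r}:x^\top x=I\},\tag{1}$$
where $f$ is weakly convex and possibly nonsmooth. The stochastic subgradients have only a bounded $p$-th central moment ($p$-BCM) for some $p\in(1,2]$. Principal component analysis (PCA) and robust subspace estimation from heavy-tailed data are typical instances.

Our starting point is Anonymous (n.d.), which proves that Riemannian clipped-SsGD solves (1) with $O(\varepsilon^{-2p/(p-1)})$ samples. This equals the Euclidean bound of Zhu et al. (2025). That work concludes that the geometry carries no penalty, and notes that no lower bound is known on manifolds.

Its analysis measures everything in the Frobenius norm, so it cannot distinguish a rank-one outlier from a full-rank one. The manifold does distinguish them. Its diameter is $2\sqrt r$, but a geodesic that moves a single column closes up after length $2\pi$. Moreover, in problems such as PCA, each sample produces a subgradient of rank at most two. This suggests a question: *can the geometry make heavy-tailed noise easier to handle than it is in Euclidean space, and by exactly how much?*

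### 1.1 MAIN CONTRIBUTIONS

- We determine the minimax complexity of (1) under Schatten-$s$ noise, up to factors depending only on $p$, for every $r$ and every $s\in[p,2]$ (Corollary 4.1). The lower bound covers all randomized algorithms and allows $n=r$. For $s<2$, the complexity is below the Euclidean lower bound by a factor $(r\varepsilon^2)^{q(1/s-1/2)}$ once $r\ge\varepsilon^{-2}$.
- We show that the exponent $2p/(p-1)$ is the true one for $s=p$ and $r\ge\varepsilon^{-2}$, and that unclipped Riemannian SsGD attains it with high probability (Theorem 4.1). In the Euclidean nonconvex setting, plain SGD is provably suboptimal for every $p<2$.
- We prove a dimension-free guarantee for the QR retraction (Theorem 4.2), although its one-step error is not dimension-free in the relevant norm.

## 2 RELATED WORK

### 2.1 WEAKLY CONVEX OPTIMIZATION IN $\mathbb R^n$ AND ON MANIFOLDS

The Moreau envelope analysis that we use is due to Davis & Drusvyatskiy (2019). Li & Pan (2026) proved that the resulting $\varepsilon^{-4}$ rate is optimal even with exact subgradients. Li et al. (2021) transferred the analysis to the Stiefel manifold through a Riemannian subgradient inequality. Lemma A.1(a) is their argument with an operator-norm constant. Frobenius-norm error bounds for the polar and QR retractions appear in Jiang et al. (2017). We need bounds in the nuclear norm.

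### 2.2 STOCHASTIC OPTIMIZATION UNDER HEAVY-TAILED NOISES

For smooth Euclidean problems the optimal exponent is $2+q=(3p-2)/(p-1)$ (Zhang et al., 2020; Liu & Zhou, 2025). Tyurin et al. (2026) report this noise exponent for weakly convex problems, improving on Zhu et al. (2025). Our endpoint $s=2$ is the manifold counterpart of these results. The new rates are those for $s<2$.

Fatkhullin et al. (2025) and Liu (2026) showed that unclipped SGD converges in expectation. The former also proved that, in the nonconvex case, SGD with deterministic nonincreasing step sizes cannot improve on the exponent $2q$, and that it depends polynomially on the inverse failure probability. Their lower bound concerns one algorithm, while ours concerns all algorithms.

Hübler et al. (2026) and Zhang & Lin (2026) obtained sharp heavy-tailed bounds for Muon. These treat unconstrained smooth problems and nuclear-norm stationarity, and they grow with the matrix dimension. In statistics, Minsker (2018) used spectral truncation to estimate matrix means. In our setting the retraction performs such a truncation.

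### 2.3 NOTATIONS

Let $\omega_i(A)$ be the singular values of $A$ and $\|A\|_s$ its Schatten-$s$ norm. Thus $\|A\|=\|A\|_2$ is the Frobenius norm, $\|A\|_1$ the nuclear norm and $\|A\|_\infty$ the operator norm. For matrices with $r$ columns, put
$$|A|_s=r^{-1/s}\|A\|_s,\qquad (A,B)=\langle A,B\rangle/r.$$
These normalized norms are nondecreasing in $s$ and satisfy Hölder's inequality. We also use
$$H(A)=\sum_i\min\{\omega_i(A),\omega_i(A)^2\},\qquad\text{which satisfies } H(A)\le\|A\|_s^s\ \text{ for } s\in[1,2].$$
We abbreviate $\mathrm{St}=\mathrm{St}(n,r)$. The projection onto the tangent space $T_x\mathrm{St}$ is $\mathcal P_x(u)=u-x\,\mathrm{sym}(x^\top u)$. Throughout, $q=p/(p-1)$. The constants $c,C$ are absolute, and a subscript $p$ indicates dependence on $p$ only.

## 3 PRELIMINARIES

Write $\partial_{\mathcal R}f(x)=\mathcal P_x(\partial f(x))$ for the Riemannian subdifferential.

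**Assumption 3.1.** *The function $f:\mathbb R^{n\times r}\to\mathbb R$ is weakly convex, and for some $\kappa>0$,*
$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac\kappa2\|y-x\|^2\quad\text{for all }x,y\in\mathrm{St},\ v\in\partial_{\mathcal R}f(x).\tag{2}$$

**Assumption 3.2.** *At a query $x\in\mathrm{St}$, the oracle draws a fresh $\zeta$ and returns $g(x,\zeta)\in T_x\mathrm{St}$ with mean $v(x)\in\partial_{\mathcal R}f(x)$. For some $1<p\le s\le2$,*
$$\mathbb E\,|g(x,\zeta)-v(x)|_s^p\le\sigma^p.$$

**Remark 3.1.** If $f$ is $\rho$-weakly convex and its Euclidean subgradients on $\mathrm{St}$ have operator norm at most $L_\infty$, then (2) holds with $\kappa=\rho+L_\infty$ (Lemma A.1). We need no separate bound on the Riemannian subgradients or on the initial gap.

The case $s=2$ is the usual $p$-BCM condition with level $\sigma\sqrt r$. The case $s=p$ bounds the $p$-th moment of a randomly chosen singular value of the noise, so the spectrum may be heavy-tailed as well. For matrices of bounded rank, all the unnormalized norms $\|\cdot\|_s$ agree up to constants.

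Define the Moreau envelope and the stationarity measure by
$$F(x)=\min_{y\in\mathrm{St}}\{f(y)+\kappa\|y-x\|^2\},\qquad \bar\Theta(x)=|x-\hat x|_2\in[0,2],\tag{3}$$
where $\hat x$ is a minimizer. Our results hold for every measurable choice of $\hat x$. The usual measure is $\Theta(x)=2\kappa\|x-\hat x\|$, which bounds $\mathrm{dist}(0,\partial_{\mathcal R}f(\hat x))$. Hence $\bar\Theta=\Theta/(2\kappa\sqrt r)$ is its scale-free, per-column version. Taking $\kappa=\rho+L$, with $L$ the Frobenius Lipschitz constant, recovers the measure used for clipped-SsGD in Anonymous (n.d.).

Finally, for $\varepsilon\in(0,1]$, set
$$M=\sigma+5\kappa,\qquad \beta=\max\{\varepsilon^{2/s},\ \varepsilon r^{1/2-1/s}\}=\varepsilon\min\{r,\varepsilon^{-2}\}^{1/2-1/s}.\tag{4}$$

## 4 MAIN RESULTS

Section 4.1 treats the unclipped method, Section 4.2 the clipped method, and Section 4.3 the lower bound. The rates are explained by one geometric fact: because $\mathrm{St}$ has short closed geodesics, inequality (2) alone forces
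$$\|v\|_\infty\le5\kappa\quad\text{for every } v\in\partial_{\mathcal R}f(x).$$
A subgradient with $|v|_2\ge\kappa\varepsilon$ must therefore have rank at least of order $r\varepsilon^2$, and it must satisfy $|v|_s\gtrsim\kappa\beta$. This limits how well rare outliers can hide it.

### 4.1 RIEMANNIAN SsGD WITHOUT CLIPPING

---

**Algorithm 1** Riemannian SsGD method

1: Input: $x_1\in\mathrm{St}$, deterministic step sizes $\eta_t>0$, retraction $\mathcal R$
2: **for** $t=1,\dots,T$ **do**
3: &emsp; $g_t=g(x_t,\zeta_t)$, $\ \xi_t=-\eta_tg_t$, $\ x_{t+1}=\mathcal R_{x_t}(\xi_t)$
4: **end for**

---

Call a retraction *$K$-regular*, where $K\ge1$, if
$$\|\mathcal R_x(\xi)-x-\xi\|_1\le K\,H(\xi)\quad\text{for all }x\in\mathrm{St},\ \xi\in T_x\mathrm{St}.\tag{5}$$
The polar retraction $(x+\xi)(I+\xi^\top\xi)^{-1/2}$ is $1$-regular. The Cayley retraction and the exponential map are regular with absolute constants (Lemma A.2).

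**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\mathcal R$ be $K$-regular. For any $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $T$,*
$$\kappa\sum_{t=1}^T\eta_t\bar\Theta(x_t)^2\le2+4\log(1/\delta)+10KM^p\sum_{t=1}^T\eta_t^p.\tag{6}$$
*In particular, for a fixed horizon $T$ and $\eta_t\equiv M^{-1}\big(\log(\mathrm e/\delta)/(KT)\big)^{1/p}$,*
$$\frac1T\sum_{t=1}^T\bar\Theta(x_t)^2\le14K^{1/p}\,\frac M\kappa\left(\frac{\log(\mathrm e/\delta)}T\right)^{\frac{p-1}p}.\tag{7}$$

For the three retractions above, $O_p\big((M/\kappa)^q\varepsilon^{-2q}\log(\mathrm e/\delta)\big)$ samples therefore suffice, whatever $n$ and $r$ are. Sub-Weibull noise has finite variance, so (7) gives the order $\sqrt{\log(\mathrm e/\delta)/T}$ for every tail parameter.

The QR retraction is not regular uniformly in $r$. Take $\xi=taw^\top$, where $a$ is a unit vector orthogonal to $x$, $w=r^{-1/2}(1,\dots,1)^\top$ and $t\to0$. The leading error is $t^2$ times the triangular part of $ww^\top$, whose nuclear norm has order $\log r$ (Kwapień & Pełczyński, 1970). The next theorem shows that this factor does not reach the complexity.

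**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold, and let $\varepsilon\in(0,1]$. Run Algorithm 1 with the QR retraction and the constant step size given by $\eta^{p-1}=\kappa\varepsilon^2/(800M^p\log(10/\varepsilon))$. Then $\frac1T\sum_{t\le T}\mathbb E\,\bar\Theta(x_t)^2\le\varepsilon^2$ whenever*
$$T\ge12\,\big(800\log(10/\varepsilon)\big)^{q-1}(M/\kappa)^q\,\varepsilon^{-2q}.$$

**Example 4.1.** Let $f(x)=\mathbb E\,\varphi(\|x^\top a\|^2,\zeta)$, where $\varphi(\cdot,\zeta)$ is convex and $1$-Lipschitz. Assume that $a=a(\zeta)$ satisfies $\mathbb E|\langle a,u\rangle|^{2p}\le1$ for all unit vectors $u$. This covers PCA, with $\varphi(t)=-t$, and robust quadratic sensing, with $\varphi(t,\zeta)=|t-b(\zeta)|$.

Since $\mathbb E\,aa^\top\preceq I$, we may take $\rho=L_\infty=2$ and $\kappa=4$. The sample subgradient $g=\mathcal P_x(2\varphi'aa^\top x)$ satisfies $\|g\|_s\le4\|a\|\|x^\top a\|$. By the Cauchy–Schwarz and Minkowski inequalities, Assumption 3.2 holds with $\sigma=8\sqrt{nr}\,r^{-1/s}$. Theorem 4.1 with $s=p$ then gives
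$$T=O_p\big(r\,(n/r)^{q/2}\,\varepsilon^{-2q}\log(\mathrm e/\delta)\big).$$
For $r\asymp n$ this is linear in $n$ for every $p>1$. The optimal Frobenius-norm guarantee gives $n^{q/2}\varepsilon^{-2-q}$, which grows as $n^{5/2}$ when $p=5/4$.

### 4.2 RIEMANNIAN CLIPPED-SsGD

For smaller $r$ or larger $s$, it pays to clip in the norm of Assumption 3.2.

---

**Algorithm 2** Riemannian clipped-SsGD method

1: Input: $x_1\in\mathrm{St}$, $\eta,\lambda>0$, retraction $\mathcal R$
2: **for** $t=1,\dots,T$ **do**
3: &emsp; $g_t=g(x_t,\zeta_t)$, $\ \xi_t=-\eta\min\{1,\lambda/|g_t|_s\}\,g_t$, $\ x_{t+1}=\mathcal R_{x_t}(\xi_t)$
4: **end for**

---

**Theorem 4.3.** *Let Assumptions 3.1 and 3.2 hold, let $\mathcal R$ be $K$-regular, and let $\varepsilon\in(0,1]$. Set $\lambda=(40KM^p/(\kappa\beta))^{1/(p-1)}$ and $\eta=\beta/\lambda$. Then Algorithm 2 satisfies $\frac1T\sum_{t\le T}\bar\Theta(x_t)^2\le\varepsilon^2$ with probability at least $1-\delta$ whenever*
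$$T\ge4(40K)^{q-1}\left(\frac M{\kappa\beta}\right)^q\left(\frac1{\varepsilon^2}+\frac{6K\log(1/\delta)}\varepsilon\right).$$

For fixed $K$, the confidence level affects only the constant as long as $\delta\ge \mathrm e^{-1/\varepsilon}$.

### 4.3 A MATCHING LOWER BOUND

**Theorem 4.4.** *There are constants $\varepsilon_0,c_p,C_p>0$ with the following property. Let $1<p\le s\le2$, $1\le r\le n$, and*
$$\varepsilon\le\varepsilon_0,\qquad\sigma\ge\kappa,\qquad n\ge C_p\,\varepsilon^{-2}\log\frac\sigma{\kappa\varepsilon}.\tag{8}$$
*For every randomized algorithm making at most $c_p\,\varepsilon^{-2}(\sigma/(\kappa\beta))^q$ oracle calls, there are a smooth $f$ and an oracle satisfying Assumptions 3.1 and 3.2 such that, with probability at least $3/4$, all queries and the output have $\bar\Theta\ge2\varepsilon$.*

Let $T^*$ be the least number of calls with which some algorithm outputs a point with $\bar\Theta\le\varepsilon$, with probability at least $1/2$ on every instance.

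**Corollary 4.1.** *Under (8),*
$$T^*\asymp_p\left(\frac\sigma\kappa\right)^q\varepsilon^{-2-q}\,\min\{r,\varepsilon^{-2}\}^{q(1/s-1/2)}.\tag{9}$$
*If also $s=p$ and $r\ge\varepsilon^{-2}$, then $T^*\asymp_p(\sigma/\kappa)^q\varepsilon^{-2p/(p-1)}$, and Algorithm 1 with the polar, Cayley or exponential retraction is minimax optimal.*

*Proof.* Theorem 4.4 gives the lower bound. For the upper bounds, apply Theorem 4.3 or (7) with accuracy $\varepsilon/2$ and $\delta=1/4$, and output a uniformly random iterate. By Markov's inequality this succeeds with probability at least $9/16$. Finally, $M\le6\sigma$, and $2+2q/p=2q$. □

To compare with Euclidean space, keep the same data on $\mathbb R^{n\times r}$: modulus $\kappa$, initial gap $\Delta=2\kappa r$ (see Lemma A.1), noise level $\sigma'=\sigma r^{1/s}$ in $\|\cdot\|_s$, and target gradient norm $\varepsilon'=2\kappa\varepsilon\sqrt r$. For large $n$, zero-respecting algorithms need $\Omega_p(\kappa\Delta\,\varepsilon'^{-2}(\sigma'/\varepsilon')^q)$ samples on $\kappa$-smooth functions of a vector (Zhang et al., 2020; Liu & Zhou, 2025). Place that instance in one column, where all Schatten norms coincide. The bound becomes
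$$\Omega_p\big((\sigma/\kappa)^q\,\varepsilon^{-2-q}\,r^{q(1/s-1/2)}\big).$$
For $s<2$ this diverges with $r$, whereas (9) stops growing at $r=\varepsilon^{-2}$. For $s=2$ the two agree.

## 5 CONCLUSION

Under Schatten-$s$ noise with $s<2$, the Stiefel constraint lowers the cost of heavy tails by a power of $r$, and (9) gives the exact amount. For $s=p$ and large $r$, the retraction already supplies all the clipping that any algorithm could use.

Our lower bound concerns the general oracle of Assumption 3.2 under (8). It does not address small noise, fixed $n$, or extra regularity of the sample losses. We also do not know whether the logarithm in Theorem 4.2 is necessary.

## A GEOMETRIC INEQUALITIES

**Lemma A.1.** *(a) Under the conditions of Remark 3.1, inequality (2) holds with $\kappa=\rho+L_\infty$.*

*(b) Under Assumption 3.1, $\max_{\mathrm{St}}f-\min_{\mathrm{St}}f\le2\kappa r$, and every $v\in\partial_{\mathcal R}f(x)$ satisfies*
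$$\|v\|_\infty\le5\kappa,\qquad(v,x-\hat x)\ge\tfrac\kappa2\bar\Theta(x)^2.\tag{10}$$

*Proof.* (a) Write $u\in\partial f(x)$ as $u=v+xS$, where $S=\mathrm{sym}(x^\top u)$. For $y\in\mathrm{St}$ and $D=y-x$, we have $\mathrm{sym}(x^\top D)=-\frac12D^\top D$. Hence $\langle xS,D\rangle\ge-\frac12L_\infty\|D\|^2$. Insert this into the Euclidean weak convexity inequality.

(b) At a maximizer of $f$ on $\mathrm{St}$, inequality (2) forces $v=0$. Since $\|y-x\|^2\le4r$, the first claim follows. Combining (2) at $y=\hat x$ with $f(\hat x)+\kappa\|x-\hat x\|^2\le f(x)$ gives the second inequality in (10).

For the operator norm, consider tangent vectors of two kinds:

- $\xi=aw^\top$, where $a,w$ are unit vectors and $x^\top a=0$;
- $\xi=x(w_1w_2^\top-w_2w_1^\top)$, where $w_1,w_2$ are orthonormal.

In each case $P=\xi^\top\xi$ is a projector, of rank $j=1$ or $j=2$ respectively. The curve $x(t)=x(I-P)+xP\cos t+\xi\sin t$ lies in $\mathrm{St}$ and satisfies
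$$x(t+\tau)-x(t)=\dot x(t)\sin\tau-(1-\cos\tau)\,x(t)P.$$
The matrix $x(t)P$ is normal to $\mathrm{St}$ at $x(t)$. So for $v_t\in\partial_{\mathcal R}f(x(t))$, inequality (2) reads
$$f(x(t+\tau))\ge f(x(t))+\langle v_t,\dot x(t)\rangle\sin\tau-j\kappa(1-\cos\tau).$$
At a maximizing $t$ the inner product must vanish, so $f$ varies by at most $2j\kappa$ along the curve. Taking $t=0$ and $\tau=\pm\pi/2$ now gives $|\langle v,\xi\rangle|\le3j\kappa$.

The first kind of $\xi$ yields $\|(I-xx^\top)v\|_\infty\le3\kappa$. Since $x^\top v$ is skew-symmetric, the second yields $\|x^\top v\|_\infty\le3\kappa$. Thus $\|v\|_\infty\le3\sqrt2\,\kappa<5\kappa$. □

By Minkowski's inequality and (10),
$$\mathbb E|g|_p^p\le\mathbb E|g|_s^p\le M^p.\tag{11}$$

**Lemma A.2.** *The polar retraction, the Cayley retraction and the exponential map of the embedded metric are $K$-regular with $K=1$, $16$ and $51$, respectively.*

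*Proof.* For the polar retraction, $x+\xi=\mathcal R_x(\xi)(I+\xi^\top\xi)^{1/2}$. The error therefore has singular values $\sqrt{1+\omega_i^2}-1\le\min\{\omega_i,\omega_i^2\}$.

For the other two, note that multiplying by a contraction does not increase $H$. Also, $\omega_{2i-1}(A+B)\le\omega_i(A)+\omega_i(B)$ implies $H(A+B)\le8H(A)+8H(B)$.

The Cayley retraction is $(I-W/2)^{-1}(I+W/2)x$, where
$$W=(I-\tfrac12xx^\top)\xi x^\top-x\xi^\top(I-\tfrac12xx^\top)$$
is skew-symmetric and $Wx=\xi$. Its error is $\frac12W^2(I-W/2)^{-1}x$, which has nuclear norm at most $H(W)\le16H(\xi)$.

The exponential map is $\mathrm e^Ax\,\mathrm e^{-\Omega}$, where $A=\xi x^\top-x\xi^\top$ and $\Omega=x^\top\xi$. Indeed, $\mathrm e^{tA}x\,\mathrm e^{-t\Omega}$ has initial velocity $\xi$ and normal acceleration. The error is
$$(\mathrm e^A-I-A)x+x(\mathrm e^{-\Omega}-I+\Omega)+(\mathrm e^A-I)x(\mathrm e^{-\Omega}-I).$$
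Both $|\mathrm e^{\mathrm i\omega}-1-\mathrm i\omega|$ and $|\mathrm e^{\mathrm i\omega}-1|^2$ are at most $2\min\{|\omega|,\omega^2\}$. Using $\|XY\|_1\le\frac12(\|X\|^2+\|Y\|^2)$ on the last term, the nuclear norm of the error is at most $3H(A)+3H(\Omega)\le51H(\xi)$. □

In the proofs below, $\mathbb E_t$ is the expectation conditional on the samples before step $t$, and $\bar\Theta_t=\bar\Theta(x_t)$. By Lemma A.1, the potential $V=(F-\min_{\mathrm{St}}f)/(2\kappa r)$ takes values in $[0,1]$. Using $\hat x_t$ as a candidate in the definition of $F(x_{t+1})$ gives
$$V(x_{t+1})-V(x_t)\le Y_t:=-(\hat x_t,x_{t+1}-x_t),\qquad\text{so}\qquad\sum_{t\le T}Y_t\ge-1.\tag{12}$$
Since $(x_t,\xi_t)=0$ and $\|\hat x_t\|_\infty=1$, a $K$-regular retraction satisfies
$$|Y_t-(x_t-\hat x_t,\xi_t)|\le KH(\xi_t)/r.\tag{13}$$

## B RIEMANNIAN SsGD WITHOUT CLIPPING

### B.1 PROOF OF THEOREM 4.1

Let $a=|\xi_t|_p$. Then $H(\xi_t)/r\le a^p$, and $\mathbb E_ta^p\le(\eta_tM)^p$ by (11). From (10) and (13),
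$$\mathbb E_tY_t\le-\tfrac12\kappa\eta_t\bar\Theta_t^2+K(\eta_tM)^p.$$
We have $|Y_t|\le2$. Since $|(\hat x_t,\xi_t)|\le|\xi_t|_1\le a$, we also have $|Y_t|\le a+Ka^p$. Therefore
$$Y_t^2\le2\min\{2,a\}^2+2\min\{2,Ka^p\}^2\le8Ka^p.$$
The inequality $\mathrm e^z\le1+z+z^2$, valid for $z\le1$, gives
$$\log\mathbb E_t\,\mathrm e^{Y_t/2}\le-\tfrac14\kappa\eta_t\bar\Theta_t^2+\tfrac52K(\eta_tM)^p.$$
Hence $\exp\sum_{t\le T}\big(\frac12Y_t+\frac14\kappa\eta_t\bar\Theta_t^2-\frac52K(\eta_tM)^p\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $1/\delta$ for all $T$ with probability at least $1-\delta$. Together with (12), this is (6). Substituting the step size gives (7). □

### B.2 PROOF OF THEOREM 4.2

The following lemma is a matrix form of Kolmogorov's weak-type inequality. Its proof is the classical resolvent argument; see Randrianantoanina (1998).

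**Lemma B.1.** *Let $\Pi\in\mathbb R^{r\times r}$ be an upper triangular contraction, and let $\tau=\mathrm{tr}(I-\Pi)$. Then $\|I-\Pi\|_1\le\gamma r+8\tau\log(2/\gamma)$ for all $\gamma\in(0,1]$.*

*Proof.* The matrix $U=I-\Pi$ satisfies $\langle Uw,w\rangle\ge0$ for all $w$. So for $z>0$, the matrix $Q=z(zI+U)^{-1}$ is a contraction, and
$$\|I-Q\|^2\le2\,\mathrm{tr}(I-Q)=2\sum_i\frac{U_{ii}}{z+U_{ii}}\le\frac{2\tau}z.$$
Let $\nu(z)$ be the number of singular values of $U$ that are at least $z$. On the corresponding right singular subspace, $\|Uw\|\ge\frac12\|(zI+U)w\|$. Thus $I-Q=U(zI+U)^{-1}$ has at least $\nu(z)$ singular values that are at least $1/2$, and $\nu(z)\le8\tau/z$. Finally, $\|U\|_1=\int_0^2\nu(z)\,dz$, and $\nu\le r$ on $(0,\gamma)$. □

We apply a perturbed-iterate argument (Mania et al., 2017) to a sequence that undoes the recent triangular factors.

**The auxiliary sequence.** Write the QR step as $x_{t+1}=(x_t+\xi_t)N_t$. Here $N_t$ is upper triangular with positive diagonal, and $N_tN_t^\top=(I+\xi_t^\top\xi_t)^{-1}$. In particular, $N_t$ is a contraction and
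$$\mathrm{tr}(I-N_t)\le-\log\det N_t=\tfrac12\sum_i\log\big(1+\omega_i(\xi_t)^2\big)\le H(\xi_t).$$
Let $\alpha=\kappa\eta$, which is at most $1$, and define
$$\Pi_1=I,\qquad\Pi_t'=(1-\alpha)\Pi_t+\alpha I,\qquad\Pi_{t+1}=\Pi_t'N_t,\qquad z_t=x_t\Pi_t^\top.$$
Each $\Pi_t$ is an upper triangular contraction with diagonal entries in $(0,1]$. Put $\tau_t=\mathrm{tr}(I-\Pi_t)$ and $d_t=\|I-\Pi_t\|_1$.

Since $1-ab\le(1-a)+(1-b)$ on $[0,1]^2$, we have $\tau_{t+1}\le(1-\alpha)\tau_t+H(\xi_t)$. By (11) and Lemma B.1,
$$\mathbb E\tau_t\le\frac{r(\eta M)^p}\alpha,\qquad\mathbb Ed_t\le\gamma r+8\log(2/\gamma)\frac{r(\eta M)^p}\alpha.\tag{14}$$
Moreover,
$$z_{t+1}-z_t=\alpha x_t(I-\Pi_t)^\top+(\xi_t+E_t)\Pi_t'^\top,\qquad E_t=(x_t+\xi_t)(N_tN_t^\top-I).\tag{15}$$
The singular values of $E_t$ are $\omega^2/\sqrt{1+\omega^2}$ with $\omega=\omega_i(\xi_t)$. Hence $\|E_t\|_1\le H(\xi_t)$.

**Descent.** Let $\Psi(z)=\min_{y\in\mathrm{St}}\{f(y)/\kappa-\langle y,z\rangle\}$, which varies by at most $2r$ over contractions $z$. Let $y_t$ be a minimizer at $z_t$, and let $v_t=v(x_t)$. Then $\Psi(z_{t+1})-\Psi(z_t)\le-\langle y_t,z_{t+1}-z_t\rangle$. Using (15), $\langle v_t,x_t\rangle=0$ and $\|v_t\|_\infty\le5\kappa$, we obtain
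$$\mathbb E_t\Psi(z_{t+1})-\Psi(z_t)\le\eta\langle v_t,y_t-x_t\rangle+6\alpha d_t+r(\eta M)^p.$$
For every $y\in\mathrm{St}$ we have $|\langle y,z_t-x_t\rangle|\le d_t$. So $y_t$ minimizes $f(y)+\frac\kappa2\|y-x_t\|^2$ up to an error of $2\kappa d_t$. By (2) and comparison with $\hat x_t$,
$$\langle v_t,y_t-x_t\rangle\le f(\hat x_t)+\tfrac\kappa2\|\hat x_t-x_t\|^2-f(x_t)+2\kappa d_t\le-\tfrac12\kappa r\bar\Theta_t^2+2\kappa d_t.$$
Combine the last two displays, sum over $t$ and insert (14):
$$\frac1T\sum_{t\le T}\mathbb E\bar\Theta_t^2\le\frac4{\alpha T}+16\gamma+\big(2+128\log(2/\gamma)\big)\frac{\eta^{p-1}M^p}\kappa.$$
Take $\gamma=\varepsilon^2/48$, so that $2+128\log(2/\gamma)\le257\log(10/\varepsilon)$. With the stated $\eta$ and $T$, each of the three terms is at most $\varepsilon^2/3$. □

## C PROOF OF THEOREM 4.3

Fix $t$ and put
$$D=x_t-\hat x_t,\qquad w=\max\{\varepsilon,\bar\Theta_t\}\le2,\qquad u=|\xi_t|_s/\beta\in[0,1],\qquad\mu=(M/\lambda)^p=\frac{\kappa\eta}{40K}.$$
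Let $s'\ge2$ be the exponent conjugate to $s$. We claim that
$$\beta|D|_{s'}\le2\varepsilon w,\qquad H(\xi_t)/r\le\varepsilon^2u^p.\tag{16}$$

**Case 1.** $\beta=\varepsilon^{2/s}$. Since $\|D\|_\infty\le2$, we have $|D|_{s'}\le2\bar\Theta_t^{2/s'}$. Hence $\beta|D|_{s'}\le2\varepsilon^2(w/\varepsilon)^{2/s'}\le2\varepsilon w$. Also, $H(\xi_t)/r\le|\xi_t|_s^s=\varepsilon^2u^s$.

**Case 2.** $\beta=\varepsilon r^{1/2-1/s}$. From $\|D\|_{s'}\le\|D\|$ we get $\beta|D|_{s'}\le\varepsilon\bar\Theta_t$. Also, $H(\xi_t)/r\le\|\xi_t\|^2/r\le\|\xi_t\|_s^2/r=\varepsilon^2u^2$.

This proves (16). By (11), $\mathbb E_tu^p\le\mu$, and the clipping bias satisfies
$$|\mathbb E_t\xi_t+\eta v(x_t)|_s\le\eta\,\mathbb E_t\big[|g_t|_s\mathbf 1\{|g_t|_s>\lambda\}\big]\le\beta\mu.$$
Therefore (10), (13) and (16) give
$$\mathbb E_tY_t\le-\tfrac12\kappa\eta\bar\Theta_t^2+3K\mu w^2,\qquad|Y_t|\le3K\varepsilon wu\le6K\varepsilon.$$
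Let $\tau=1/(6K\varepsilon)$. Then $|\tau Y_t|\le1$ and $\tau\,\mathbb E_tY_t^2\le2K\mu w^2$. Since $w^2\le\varepsilon^2+\bar\Theta_t^2$,
$$\tau^{-1}\log\mathbb E_t\,\mathrm e^{\tau Y_t}\le-\tfrac12\kappa\eta\bar\Theta_t^2+5K\mu w^2\le\tfrac18\kappa\eta\,(\varepsilon^2-3\bar\Theta_t^2).$$
The supermartingale argument of Section B.1, together with (12), shows that with probability at least $1-\delta$,
$$\tfrac18\kappa\eta\sum_{t\le T}(3\bar\Theta_t^2-\varepsilon^2)\le1+6K\varepsilon\log(1/\delta).$$
The theorem follows because $1/(\kappa\eta)=(40K)^{q-1}(M/(\kappa\beta))^q$. □

## D PROOF OF THEOREM 4.4

We build on the chain functions of Carmon et al. (2020), the rarely informative oracles of Arjevani et al. (2023) and Zhang et al. (2020), and a truncated-oracle coupling as in Bubeck et al. (2019). Two changes are needed on $\mathrm{St}$. First, many chains must run in parallel to keep the operator norm of the gradient bounded. Second, one column can block the motion of another and create spurious stationary points. To prevent this, a link also counts as completed when other columns overlap its direction.

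Dividing $f$ and $g$ by $\kappa$, we may assume that $\kappa=1\le\sigma$.

### D.1 THE HARD FUNCTION

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[1,2]$. Put
$$\phi(z)=\int_0^z\chi(y/2)\,dy,\qquad\psi(z)=4\int_0^z|\chi'(y)|\,dy.$$
Both are smooth, $|\phi|\le4$, and $\phi'=1$ on $[-2,2]$.

Let $C_0\ge1$ be a constant depending only on $\chi$, specified below. Set $\Lambda=12C_0$, $c_0=1/(3C_0)$ and $h_0=\Lambda^{-2}$, and define
$$d=\frac{32\varepsilon\sqrt r}{c_0},\quad r'=\Big\lceil\frac{h_0^2r}{32}\Big\rceil,\quad k=\Big\lceil\frac{d^2}{h_0^2}\Big\rceil,\quad h=\frac d{\sqrt k},\quad b=\Big\lfloor\frac{h_0^2}{h^2}\Big\rfloor,\quad m=\Big\lfloor\frac{br'}k\Big\rfloor.$$
Then $h\le h_0$, so $h_0^2/(2h^2)\le b\le h_0^2/h^2$. Also $h^{-2}\le h_0^{-2}+d^{-2}$, which gives $8r'/h^2\le r/4+C\varepsilon^{-2}$. Finally, $k/r\le1/r+C\varepsilon^2$. For suitable constants in (8), these facts imply
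$$m\asymp\varepsilon^{-2},\qquad h\ge c\varepsilon,\qquad km\le r'/h^2\le n/8,\qquad h(k/r)^{1/s}\le C\beta.\tag{17}$$

A *link* is a pair $i=(j,l)$, with *level* $1\le j\le m$ and *chain* $1\le l\le k$. Write $i^\pm=(j\pm1,l)$. Since $km\le br'$, we can assign to each link a coordinate vector $e_i\in\mathbb R^{r'}$ so that each coordinate is used at most $b$ times.

Let $(u_i)$ be orthonormal vectors in $\mathbb R^n$. Split $x=[x',x'']$, where $x'$ has $r'$ columns, and put
$$w_i=x'^\top u_i/h,\qquad z_i=\langle w_i,e_i\rangle,\qquad a_i=1-\chi(z_i)\,\chi(\|w_i\|/\Lambda),$$
with $a_{(0,l)}=1$. Define
$$f_J(x)=-c_0h^2\sum_{i\text{ of level}\le J}\big[a_{i^-}\phi(z_i)+\psi(z_i)\big],\qquad f=f_m.$$
In particular, $f_0=0$ and $f_J=f$ for $J\ge m$.

The gradient of $f$ with respect to $x'$ is
$$G=c_0h\sum_iu_i(-\alpha_ie_i+\gamma_iw_i)^\top,\tag{18}$$
where, reading $\phi(z_{i^+})=0$ on the last level,
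$$\alpha_i=a_{i^-}\phi'(z_i)+\psi'(z_i)-\chi'(z_i)\,\chi(\|w_i\|/\Lambda)\,\phi(z_{i^+}),\qquad\gamma_i=\frac{\chi(z_i)\,\chi'(\|w_i\|/\Lambda)\,\phi(z_{i^+})}{\Lambda\|w_i\|}.$$
Here $\gamma_i=0$ when $\|w_i\|\le\Lambda$. The choice of $\psi$ ensures that $\alpha_i\ge a_{i^-}\phi'(z_i)$.

Each summand of $f$ has first and second derivatives in $(w_{i^-},w_i)$ that are bounded uniformly in $\Lambda\ge1$ and $r'$. Each $w_i$ occurs in at most two summands, and $x\mapsto(hw_i)_i$ is a linear contraction. We may therefore fix $C_0$, independently of $\Lambda$, so that
$$|\alpha_i|\le C_0,\qquad|\gamma_i|\le C_0\Lambda^{-2},\qquad\nabla f\text{ is }c_0C_0\text{-Lipschitz}.$$

The matrix $\sum_i\alpha_iu_ie_i^\top$ has orthogonal columns of norm at most $C_0\sqrt b$. Also, $h\sum_i\gamma_iu_iw_i^\top=(\sum_i\gamma_iu_iu_i^\top)x'$. Hence, on $\mathrm{St}$,
$$\|G\|_\infty\le c_0C_0(h\sqrt b+\Lambda^{-2})\le2c_0C_0\Lambda^{-2}.\tag{19}$$
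Thus $\rho\le1/3$ and $L_\infty\le2/3$, and Assumption 3.1 holds with $\kappa=1$.

Let $J(x)$ be the highest level containing a link with $\|w_i\|>1$, and let $J(x)=0$ if there is none.

**Lemma D.1.** *If $x\in\mathrm{St}$ and $J(x)<m$, then $\bar\Theta(x)\ge2\varepsilon$.*

*Proof.* Every link on level $m$ has $a_i=0$. In each chain, take the first link $i$ with $a_i<1$. It satisfies $a_{i^-}=1$, $|z_i|<2$ and $\|w_i\|<2\Lambda$, so $\alpha_i\ge1$. Let $G'=G-x'\,\mathrm{sym}(x'^\top G)$. By (18) and (19),
$$u_i^\top G'e_i\le c_0h(-1+2C_0\Lambda^{-2})+2\Lambda h\|G\|_\infty\le c_0h(-1+6C_0/\Lambda)=-c_0h/2.$$
The $k$ selected matrices $u_ie_i^\top$ are orthonormal, so $\|G'\|\ge c_0d/2$. The first $r'$ columns of $\mathrm{grad}f(x)=\mathcal P_x\nabla f(x)$ equal $(I-\frac12x''x''^\top)G'$. Therefore
$$\|\mathrm{grad}f(x)\|\ge c_0d/4=8\varepsilon\sqrt r.$$
For $x,y\in\mathrm{St}$ we have $\|(\mathcal P_x-\mathcal P_y)u\|\le2\|u\|_\infty\|x-y\|$, so $\mathrm{grad}f$ is $2$-Lipschitz on $\mathrm{St}$. Optimality of $\hat x$ gives $\|\mathrm{grad}f(\hat x)\|\le2\|x-\hat x\|$. Hence $\|\mathrm{grad}f(x)\|\le4\|x-\hat x\|$, which proves the lemma. □

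### D.2 THE ORACLE

Let $\zeta$ be a Bernoulli variable with mean $\varpi$. With $J=J(x)$, define
$$g(x,\zeta)=\mathrm{grad}f_J(x)+\frac\zeta\varpi\,\Gamma,\qquad\Gamma=\mathrm{grad}f_{J+1}(x)-\mathrm{grad}f_J(x).\tag{20}$$
A summand of level at least $J+2$ has zero gradient at $x$, because $a_{i^-}$, $\nabla a_{i^-}$ and $\psi'(z_i)$ all vanish there. Thus $\nabla f(x)=\nabla f_{J+1}(x)$, and the oracle is unbiased.

The Euclidean gradient of $f_{J+1}-f_J$ involves only the vectors $u_i$ of levels $J$ and $J+1$. It has rank at most $2k$ and Frobenius norm at most $Ch\sqrt k$. The map $\mathcal P_x(u)=(I-\frac12xx^\top)u-\frac12xu^\top x$ at most doubles the rank and does not increase the Frobenius norm. By (17),
$$|\Gamma|_s\le r^{-1/s}(4k)^{1/s-1/2}\,Ch\sqrt k\le C_1\beta$$
for an absolute constant $C_1$.

Choose $\varpi=(2C_1\beta/\sigma)^q$. This is at most $1$ for small $\varepsilon_0$, since $\beta\le\varepsilon$. Then
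$$\mathbb E|g-\mathrm{grad}f|_s^p\le(C_1\beta)^p\,\mathbb E|\zeta/\varpi-1|^p\le2\varpi^{1-p}(C_1\beta)^p\le\sigma^p,$$
so Assumption 3.2 holds.

### D.3 PROGRESS OF AN ARBITRARY ALGORITHM

Draw $(u_i)$ uniformly among orthonormal families. Let $T=\lfloor m/(8\varpi)\rfloor$, which is at least $c_p\varepsilon^{-2}(\sigma/\beta)^q$ by (17). Treat the output of the algorithm as query $T+1$. Put $\nu_t=\zeta_1+\dots+\zeta_t$. By Markov's inequality, $\mathbb P(\nu_T\ge m)\le1/8$.

Consider a modified run in which, at call $t$, the index $J$ in (20) is computed using only the levels up to $\nu_{t-1}$. Condition on all the $\zeta_t$ and on the internal randomness of the algorithm. By induction, query $x_t$ of the modified run is a function of the $u_i$ with level at most $\nu_{t-1}$.

Given those vectors, each remaining $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. The function $u\mapsto\|x_t'^\top u\|$ is $1$-Lipschitz, and by (17) its mean is at most $\sqrt{2r'/n}\le h/2$. Lévy's concentration inequality gives
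$$\mathbb P\big(\|w_i(x_t)\|>1\big)\le2\mathrm e^{-cnh^2}.$$
The probability that this happens for some $t\le T+1$ and some link of level above $\nu_{t-1}$ is therefore at most $2(T+1)\,n\,\mathrm e^{-cn\varepsilon^2}$. Since $\beta\ge\varepsilon^2$, we have $\log(T+1)=O_p(\log(\sigma/\varepsilon))$. So this probability is at most $1/8$ under (8).

Outside the two exceptional events, the truncated index equals $J(x_t)$ at every call. The modified and true runs then coincide, and $J(x_t)\le\nu_T<m$ for all $t\le T+1$. Lemma D.1 gives $\bar\Theta(x_t)\ge2\varepsilon$ for all these points. This holds with probability at least $3/4$ on average over $(u_i)$, and hence for some fixed family $(u_i)$. □
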